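# Minimax Regret under Unknown Noise and Baseline Error for Contextual Bandits with User and Time Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

In mobile health (mHealth) trials, users enroll gradually and treatment effects vary across users and over time. The DML-TS-NNR algorithm and its successor RoME handle this with additive user and time effects and a machine-learned reward model. Their best guarantee over $K$ stages with $d$ features is $\tilde O(d^{3/2}\sqrt K)$. We show that with $q$ treatments, the minimax regret for large $K$ is $\min(q,d)^{1/4}\sqrt{d\mathcal V}$ up to logarithmic factors and a lower-order term. Here $\mathcal V=O(K)$ accumulates the noise variance and the squared error of the reward model. Our algorithm does not know $\mathcal V$, allows adversarial contexts and baselines, and needs no convergence rate for the reward model. For a fixed number of treatments, a polynomial-time version is optimal up to a factor $\sqrt{\log\log K}$.

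## 1 Introduction

An mHealth application repeatedly decides whether to send a user a message, and which one. Contextual bandit algorithms can learn these decisions during a trial. They face a complicated baseline response, effects that differ between people and change with time in the study, and a growing pool of users.

The paper introducing DML-TS-NNR [1] models all three features. It proposes Thompson sampling with doubly robust pseudo-rewards and network penalties, and interprets its Theorem 1 as regret $O(\sqrt K\log^2K)$. That bound carries a confidence radius which, as defined there, grows at least like $\sqrt K$. The revised version [2] obtains $\tilde O(d^{3/2}\sqrt K)$ by adding assumptions on the regularization bias and on the growth of the Gram matrix. Neither gives a lower bound or determines how much a good reward model is worth.

We make three contributions: (1) an algorithm whose regret adapts to the unknown noise and model error; (2) a lower bound that matches its leading term up to logarithms, for any profile of error levels; and (3) a refinement that quantifies the benefit of network cohesion.

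Section 2 reviews earlier work and Section 3 sets up the model. Section 4 gives the algorithm and theorems, Section 5 gives examples, and Section 6 discusses limitations. Proofs are in the appendices.

## 2 Related Work

Besides [1, 2], the closest papers are those of Jin [3] and Jia et al. [4]. Our model is a bandit problem of dimension $D\asymp Kd$ with $N\asymp K^2$ rounds and total variance $\Lambda\lesssim K\mathcal V$, whose regret is divided by about $K$. Jin proves the minimax rate $\tilde\Theta(q^{1/4}\sqrt{DN})$ for $q<D$ and adaptive contexts. This gives $q^{1/4}\sqrt{dK}$ here, but only with no baseline and unit Gaussian noise. For linear classes, Jia et al. obtain $\tilde O(\sqrt{qD\Lambda}+D^2)$ when each variance is revealed in advance, and leave hidden variances open. The term $D^2$ alone gives linear regret in our model.

**Partially linear bandits.** Randomizing the action cancels an arbitrary baseline [5, 6]. The rate $\tilde O(D\sqrt N)$ of [6] is linear in $K$ here. Square-root dependence on the dimension is known for fixed features [7].

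**Variance-adaptive bandits.** Zhao et al. [8] obtain $\tilde O(D\sqrt\Lambda+D)$ with hidden variances, counting only the variance of the played arm. Here this becomes $d\sqrt{K\mathcal V}$. The idea of weighting observations by uncertainty comes from this line of work.

**Exploration.** We use inverse gap weighting [9, 10], in the optimal-design form of [11], combined with elimination as in [4]. The repair sequences in our Design 2, and the device of hiding a good arm along the estimation error, are due to Jin [3]. The idea behind the logarithm in our lower bound is due to Li et al. [12].

**Graph bandits.** Laplacian pooling across users goes back to [13]. See [14] for recent effective-dimension bounds.

## 3 Model and Problem Statement

Stage $k$ consists of the $k$ user–time pairs $(i,t)$ with $i+t-1=k$, visited one at a time in any order. At $(i,t)$, the context determines features $x_{i,t}(a)\in\mathbb R^d$ for $a\in\{0,\dots,q\}$, with $x_{i,t}(0)=0$. The learner chooses $A_{i,t}$ and, before its next decision, observes $R_{i,t}=\mu_{i,t}(A_{i,t})+\epsilon_{i,t}$, where
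$$\mu_{i,t}(a)=g_{i,t}+x_{i,t}(a)^\top\theta_{i,t},\qquad \theta_{i,t}=\theta+\theta_i^{\rm user}+\theta_t^{\rm time}.$$
The context and the baseline $g_{i,t}$ may depend arbitrarily on the parameters and the past, but are fixed before the action is drawn.

**Assumption 1.** The noise depends on the learner's current random draws only through $A_{i,t}$. Conditionally on everything preceding it, $\mathbb Ee^{\lambda\epsilon_{i,t}}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$, with $\sigma$ known.

**Assumption 2.** $\|x_{i,t}(a)\|\le1$, $\|\theta_{i,t}\|\le B$ and $|g_{i,t}|\le B$, with $B>0$ known.

As in [1], we measure performance by
$$\mathrm{Regret}_K=\sum_{k=1}^K\frac1k\sum_{i+t-1=k}\Big(\max_a\mu_{i,t}(a)-\mu_{i,t}(A_{i,t})\Big).$$
We write $r=\min(q,d)$. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithms of $K$, $q$ and $1/\delta$.

### 3.1 The Working Model and Its Error

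Before each decision, an arbitrary method supplies predictions $f_{i,t}(a)\in[-2B,2B]$ of $\mu_{i,t}(a)$. The choice $f\equiv0$ is allowed. Our algorithm evaluates $f$ only at a *leader* arm $\hat a$, which it plays with probability at least $1/2$. With variances conditional on the past, put
$$v_{i,t}^2=\max_a\operatorname{Var}(\epsilon_{i,t}\mid A_{i,t}=a)+\big(\mu_{i,t}(\hat a)-f_{i,t}(\hat a)\big)^2 .$$
*Epoch* $j\ge0$ consists of the stages $2^j\le k<2^{j+1}$. Define
$$\mathcal V_j=\sum_{\substack{k\le K\\ k\text{ in epoch }j}}\frac1k\sum_{i+t-1=k}v_{i,t}^2,\qquad \mathcal V=\sum_j\mathcal V_j\le(\sigma^2+16B^2)K.$$

### 3.2 Network Cohesion

Fix an epoch and let $T=2^j$. The epoch has $N\le2T^2$ decisions, and all its user and time indices are at most $2T$. Take any two graphs on these indices, with Laplacians $L_{\rm user}$ and $L_{\rm time}$.

**Assumption 3.** In each epoch, known weights $\lambda_{\rm u},\lambda_{\rm t}\ge0$ satisfy
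$$\lambda_{\rm u}\sum_{i\sim i'}\|\theta^{\rm user}_i-\theta^{\rm user}_{i'}\|^2+\lambda_{\rm t}\sum_{t\sim t'}\|\theta^{\rm time}_t-\theta^{\rm time}_{t'}\|^2\le1.$$

Zero weights always satisfy this, so no network is required.

Stack the vectors $\theta_{i,1}$ and $\theta_{1,t}-\theta_{1,1}$, for $i,t\le2T$, into $\Theta\in\mathbb R^{4Td}$. Let $\phi(a)$ contain $x_{i,t}(a)$ in the blocks of user $i$ and time $t$, and zeros elsewhere. Then $\phi(a)^\top\Theta=x_{i,t}(a)^\top\theta_{i,t}$. Let $\omega_1,\dots,\omega_{4T}$ be the eigenvalues of $\mathcal L=\operatorname{diag}(\lambda_{\rm u}L_{\rm user},\lambda_{\rm t}L_{\rm time})$, and set
$$\Omega=\frac12\Big(\mathcal L+\frac{I}{10TB^2}\Big)\otimes I_d,\qquad \Gamma_j(s)=d+d\sum_{l=1}^{4T}\log\Big(1+\frac{16Ts/d}{\omega_l+(10TB^2)^{-1}}\Big).$$
Since $\|\Theta\|^2\le10TB^2$, we have $\|\Theta\|_\Omega\le1$.

## 4 Doubly Robust Leader–Challenger Sampling

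### 4.1 Algorithm

We run Algorithm 1 afresh in each epoch. The working model need not restart. Write $\Gamma=\Gamma_j$, $\delta_j=\delta/((j+1)(j+2))$, and
$$P=1+\lceil\log_2N\rceil,\quad \ell=\log\frac{18P^2}{\delta_j},\quad \eta=\frac{10^{-4}}{\ell},\quad M=16B+3\sigma\sqrt{\log\frac{8N}{\delta_j}}.$$

Any finite set of vectors $y_a$ spanning at most $r$ dimensions has a *spanning design*, meaning a distribution $\pi$ with
$$(y_a^\top\vartheta)^2\le2r\sum_b\pi_b(y_b^\top\vartheta)^2\quad\text{for all }a,\vartheta.\tag{1}$$
It can be computed in polynomial time [15, 16]. We offer two exploration designs $\pi^\circ$.

- **Design 1** takes $\rho=r$ and $\kappa_0=M/\eta$. Its $\pi^\circ$ is a spanning design for the vectors $y_a$ of Step 3 below.
- **Design 2** takes $\rho=\sqrt{r\log(3N(q+1))}$ and $\kappa_0=P\rho M/\eta$. Its $\pi^\circ$ is given in Appendix A. In epochs where this $\rho$ exceeds $r$, use Design 1.

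---

**Algorithm 1** (one epoch)

A *phase* with budget $U$ uses
$$D=\Gamma(\rho N/U^2),\qquad\kappa=U/D,\qquad\beta=U/\sqrt{\rho D},$$
and starts from $V=\beta^2\Omega$ and $\hat\Theta=0$. The first budget is the least $U\in\{\kappa_0,2\kappa_0,4\kappa_0,\dots\}$ with $\kappa\ge\kappa_0$. At each decision:

1. Project $\hat\Theta$ in the $V$-norm onto $\{\vartheta:\max_a|\phi(a)^\top\vartheta|\le B\}$. Let $\hat a$ maximize $\phi(a)^\top\hat\Theta$.
2. Set $z_a=\phi(a)-\phi(\hat a)$, $G_a=-z_a^\top\hat\Theta$, $u_a=\|z_a\|_{V^{-1}}$ and $\mathcal A=\{a:G_a\le2\beta u_a\}$.
3. Let $\tau$ be the least number at least $D/N$ such that
$$u_a^2\le\tau c_a\ \text{ for all }a\in\mathcal A,\qquad\text{where }c_a=\bar\tau+G_a/\kappa,\quad\bar\tau=\min(\tau,\eta).$$
For $a\in\mathcal A$, put $y_a=z_a/\sqrt{c_a}$. Let $a^\dagger\in\mathcal A$ maximize $u_a^2/c_a$.
4. Let $\pi$ be the equal mixture of $\pi^\circ$ and the point mass at $a^\dagger$. Choose $a\in\mathcal A$ as the *challenger* $\bar a$ with probability $p_a=\pi_a\bar\tau/c_a$. With the remaining probability, play $\hat a$ and skip Steps 5–6.
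5. Draw a uniform sign $\chi$. Play $A=\bar a$ if $\chi=1$, and $A=\hat a$ otherwise. Let $Y$ be $2\chi(R-f(\hat a)+G_A)$ clipped to $[-M,M]$.
6. Update $V\leftarrow V+z_{\bar a}z_{\bar a}^\top/\tau$, then $\hat\Theta\leftarrow\hat\Theta+V^{-1}z_{\bar a}Y/\tau$. Record $Q=c_{\bar a}Y^2/\tau$. If the phase's total of $Q$ exceeds $\beta^2/(40\ell)$, start a new phase with budget $2U$.

---

Step 6 is a weighted ridge update for the pseudo-reward $\tilde R=Y-G_{\bar a}$. This is the doubly robust construction of [1], with propensity $1/2$ and the leader in place of the control arm.

### 4.2 Regret Analysis

Let $\delta\in(0,1/2]$, $\ell_K=\log(\log(3K)/\delta)$ and $M_K=B+\sigma\sqrt{\log(2K/\delta)}$.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies the following with probability at least $1-\delta$, simultaneously for all $K$.*

*(a) With Design 1, which runs in polynomial time,*
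$$\mathrm{Regret}_K\le C\sqrt{rd\ell_K}\sum_j\sqrt{(j+1)\mathcal V_j}+CM_Kd\,\ell_K\log^2(2K).$$

*(b) With Design 2,*
$$\mathrm{Regret}_K=\tilde O\big(r^{1/4}\sqrt{d\mathcal V}+M_Kd\sqrt r\big).$$

*(c) With Design 1 and $\bar\Gamma_j=2^{-j}\Gamma_j$, epoch $j$ contributes at most*
$$C\inf_{s>0}\Big\{\sqrt{r\ell_K\bar\Gamma_j(s)\mathcal V_j}+M_K\ell_K\bar\Gamma_j(s)+\sqrt{r/s}\Big\}.$$

Say that an instance has *profile* $(\bar v_j)$ if $v_{i,t}\le\bar v_j$ throughout epoch $j$, whichever arms are leaders. Then $\mathcal V_j\le2^j\bar v_j^2$.

**Theorem 2.** *Let $d\ge2$, $\sigma=B$ and $\bar v_j\in[0,B]$. Let $\gamma_j$ be either (a) $\sqrt{j\min\{d,\log_2(q+1)\}}$ or (b) $r^{1/4}$. For every $K$ and every algorithm, even one that knows the profile, some instance with this profile, $f\equiv0$ and no network satisfies*
$$\mathrm{Regret}_K\ge\frac{\sqrt d}{C}\sum_{j:\ d^4\le2^j\le(K+1)/2}\gamma_j\,2^{j/2}\,\bar v_j$$
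*with probability at least $1/15$. In case (a), one can additionally require either that the baseline is zero or that the noise is zero.*

Parts (b) agree up to logarithms and the additive term on all complete epochs beyond stage $d^4$. Parts (a) agree in the same sense up to $C\sqrt{\ell_K}$ when $q$ is bounded, $d$ is bounded, or $q\ge2^d$. For one treatment and constant error level $\bar v$, the optimal regret for large $K$ is therefore $\bar v\sqrt{dK\log K}$, up to $\sqrt{\log\log K}$.

The main difficulty is that the number of parameters is comparable to the square root of the number of decisions. The leading term must therefore scale with the square root of the dimension, and the additive term only linearly. Step 3 achieves this by choosing the regression weight and the exploration probabilities together. Each unit of variance then adds only a constant to the expected squared estimation error in the $V$-norm, while the cost of exploration is charged to $\log\det V$. The statistic $Q$ tracks the added error, so the variances need not be known.

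## 5 Examples

**The value of a reward model.** Suppose $v_{i,t}^2\le\sigma_0^2+k^{-2\alpha}$ in stage $k$, with $0\le\alpha<1/2$. The leading term is $\tilde O(r^{1/4}\sqrt d\,(\sigma_0\sqrt K+K^{1/2-\alpha}))$. Theorem 2(a) shows that both powers of $K$ are necessary. A root mean squared error of $k^{-1/4}$, the threshold assumed in [1], thus costs $K^{1/4}$.

**Smooth effects.** Fix $d,B,\sigma$. Let both graphs be paths along which neighboring effects differ by at most $B/K$. We may take $\lambda_{\rm u}=\lambda_{\rm t}=T/(4B^2)$. A path on $2T$ vertices has eigenvalues $4\sin^2(\pi l/4T)\ge l^2/T^2$ for $0\le l<2T$, so $\Gamma_j(s)=O(1+T\sqrt s)$. Theorem 1(c) with $s=(1+\mathcal V_j)^{-2/3}$ gives regret $\tilde O(1+\mathcal V^{1/3})$.

**Clipped probabilities.** In [2], the learner and the benchmark must keep the control probability between $\pi_{\min}$ and $\pi_{\max}$. Treat each pair of a treatment and an endpoint as a randomized arm, averaging its features and its prediction $\bar f$. Feed the algorithm $R-f(A)+\bar f$. These $2q$ arms span at most $r$ dimensions, and our proof never uses a zero feature. Theorem 1 therefore holds for that benchmark, with $\sigma^2+16B^2$ in place of $\sigma^2$ and $2\max_a(\mu(a)-f(a))^2$ as the second term of $v_{i,t}^2$.

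**A single parameter.** For an ordinary partially linear bandit with $N$ rounds, take $\Omega=I/B^2$, $\Gamma(s)=d+d\log(1+4sNB^2/d)$ and $s=N/B^2$ in Proposition 1 of Appendix B. With $\Lambda=\sum_nv_n^2$, Design 1 has regret $\tilde O(\sqrt{rd\Lambda}+Md)$. This answers the hidden-variance question of [4] for linear classes. Design 2 gives $\tilde O(r^{1/4}\sqrt{d\Lambda}+Md\sqrt r)$, replacing the horizon in the rate of [3] by $\Lambda$.

## 6 Discussion and Future Work

Our guarantees concern a new algorithm and do not analyze Thompson sampling. The algorithm updates after each decision, as in [2], whereas the pseudocode of [1] updates once per stage. Like the algorithms of [3], Design 2 takes exponential time. The constants are large and we report no experiments. We have not shown that the additive terms or the network bound are optimal.

# Appendices

## A Additional Details for Algorithm 1

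Design 2 uses Jin's repair sequences [3] to propose challengers. For each *level* $m\in\{1,2,4,\dots,2^{P-1}\}$, let $\mathcal A_m=\{a\in\mathcal A:m\le c_a/\tau<2m\}$ if $\tau<\eta$, and let $\mathcal A_m=\emptyset$ otherwise. When $\tau<\eta$ these sets partition $\mathcal A$, because $1\le c_a/\tau\le N$ by (3) below and $\tau\ge D/N$.

Put $\alpha_m=\kappa\sqrt m/4$. A *script* of level $m$ is a list of at most $4\beta^2/\alpha_m^2$ triples (round, arm, sign). Each script starts the phase with weight 1 and its own estimate $\tilde\Theta=0$. In each round it acts as follows.

1. For each listed triple of this round, it adds $\pm\alpha_mV^{-1}z_a/u_a$ to $\tilde\Theta$, doing nothing if $u_a=0$.
2. It nominates the arm of $\mathcal A_m$ with the largest *score* $z_a^\top(\tilde\Theta-\hat\Theta)-\frac34\kappa c_a$, breaking ties by index. If no score is positive, it abstains.
3. If there is a challenger, it adds $V^{-1}z_{\bar a}(\tilde R-z_{\bar a}^\top\tilde\Theta)/\tau$ to $\tilde\Theta$, using the updated $V$.

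Let $\pi'_m$ be the weighted distribution of nominations, and let $\pi''_m$ be a spanning design for $\{y_a:a\in\mathcal A_m\}$. Abstentions and empty levels put their mass on $\hat a$. Set $\pi^\circ=\frac1{2P}\sum_m(\pi'_m+\pi''_m)$.

Let $H_m=\sum_{a\in\mathcal A_m}\pi_ay_ay_a^\top$, with pseudoinverse $H_m^+$, and let $\lambda=\rho/(r\kappa)$. For $a\in\mathcal A_m$, define
$$\hat e_a=\mathbf 1\{\bar a\in\mathcal A_m\}\,\frac{z_a^\top H_m^+z_{\bar a}\,Y}{\tau},\qquad \xi_a=\frac\lambda m\Big(\hat e_a-\frac{\kappa c_a}2\Big).$$
A script that nominated $a$ has its weight divided by $1-\xi_a$. Abstaining scripts keep their weight.

## B Regret Bound

Fix an epoch and number its decisions $n=1,\dots,N$. We usually suppress $n$. Let $\mathbb E_n$ condition on everything fixed before the learner's draws in round $n$. Put $e_a=z_a^\top(\Theta-\hat\Theta)$, so that $\mu(a)-\mu(\hat a)=e_a-G_a$. Step 1 ensures $0\le G_a\le2B$ and $|e_a|\le4B$. The symbols $z,u,c,e$ refer to the challenger. Increments involving them are zero in rounds without one.

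### B.1 The Pseudo-Reward

**Lemma 1.** *Using extra randomness, one can define noises $\epsilon'_n$ that are conditionally centered, are bounded by $M_0=\sigma\sqrt{2\log(8N/\delta_j)}$, and have conditional variance at most that of $\epsilon_n$. With probability at least $1-\delta_j/2$, $\epsilon_n'=\epsilon_n$ for all $n$.*

*Proof.* Assume $\sigma>0$. Clip $\epsilon$ to $[-M_0,M_0]$ and let $b$ be the resulting conditional mean, so $|b|\le\mathbb E(|\epsilon|-M_0)_+$. With probability $|b|/(M_0+|b|)$, replace the value by $-M_0\operatorname{sign}b$. The result is centered, with second moment at most $\mathbb E\min(\epsilon^2,M_0^2)+M_0|b|\le\mathbb E\epsilon^2$. It differs from $\epsilon$ with probability at most
$$\mathbb P(|\epsilon|>M_0)+|b|/M_0\le4e^{-M_0^2/2\sigma^2}=\delta_j/(2N).\qquad\square$$

From now on, we form each round's increments with $\epsilon'$. On the event of Lemma 1, these equal the increments computed by the algorithm.

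**Lemma 2.** *Let $\zeta=Y-e=\tilde R-z^\top\Theta$. Then $|Y|,|\zeta|\le M$. Given the challenger, $\zeta$ is centered and $\mathbb E\zeta^2\le\mathbb EY^2\le4e^2+6v_n^2$.*

*Proof.* Let $b=\mu(\hat a)-f(\hat a)$, so $|b|\le4B$. With equal probabilities, $Y$ is $2(e+b+\epsilon')$ or $-2(b+\epsilon')$. This gives the range bounds and $\mathbb EY=e$. For the second moment, use $2(e+b)^2+2b^2\le4e^2+6b^2$. $\square$

### B.2 Preliminaries

**Lemma 3.** *For an adapted sequence $X_n$, each inequality below holds for all partial sums at once with probability at least $1-e^{-\ell}$.*

*(a) If $X_n>0$, then $\sum\log X_n\le\sum(\mathbb E_nX_n-1)+\ell$.*

*(b) If $\mathbb E_nX_n=0$ and $|X_n|\le b$, then $\sum X_n\le b^{-1}\sum\mathbb E_nX_n^2+b\ell$.*

*(c) If $0\le X_n\le b$, then $\sum X_n\le\frac32\sum\mathbb E_nX_n+2b\ell$ and $\sum\mathbb E_nX_n\le2\sum X_n+4b\ell$.*

*Proof.* Part (a) is Ville's inequality for the supermartingale $\prod X_ne^{1-\mathbb E_nX_n}$. For (b), apply (a) to $e^{X_n/b}$ and use $e^x\le1+x+x^2$ for $x\le1$. For (c), apply (b) to $\pm(X_n-\mathbb E_nX_n)$ with $2b$ in place of $b$. $\square$

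**Lemma 4.** *If each $z_n$ is a difference of two features from round $n$, then $\log\det(I+s\Omega^{-1}\sum_nz_nz_n^\top)\le\Gamma(s)$.*

*Proof.* Use the orthonormal basis formed by tensor products of eigenvectors of $\mathcal L$ with coordinate vectors of $\mathbb R^d$. Each user or time index occurs at most $T$ times, and $\|x(a)-x(a')\|\le2$. So the $d$ diagonal entries of $\sum z_nz_n^\top$ belonging to one eigenvector sum to at most $8T$. Apply Hadamard's inequality to $I+s\Omega^{-1/2}(\sum z_nz_n^\top)\Omega^{-1/2}$, then concavity of the logarithm. $\square$

Doubling $U$ at least doubles $\kappa$, and $D\ge r\ge\rho\ge1$. Every phase therefore satisfies
$$\beta\ge\kappa\ge\kappa_0\ge M/\eta,\qquad\kappa D=\rho\beta^2/\kappa=U.\tag{2}$$
For $a\in\mathcal A$, Steps 2–3 give $c_a\le\tau+(2\beta/\kappa)\sqrt{\tau c_a}\le\tau+2\beta^2\tau/\kappa^2+c_a/2$. Together with $G_a\le2B$, this yields
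$$u_a^2/\tau\le c_a\le2\eta,\qquad c_a/\tau\le6\beta^2/\kappa^2,\qquad\textstyle\sum_ap_ac_a=\bar\tau.\tag{3}$$

Define
$$J_n=\frac{e^2}\tau,\qquad I_n=\mathbb E_nJ_n,\qquad Z_n=\mathbf 1\{\tau<\eta\}\max_{a\in\mathcal A}(e_a-\kappa c_a)_+.$$
When $\tau<\eta$, we have $I_n=\sum_a\pi_ae_a^2/c_a$. In Lemmas 5 and 6, sums over rounds are restricted to one phase.

**Lemma 5.** *Outside an event of probability $6e^{-\ell}$, under either design:*

*(i) $\sum\mathbb E_nQ_n\le\beta^2/(16\ell)$, $\sum J_n\le4\beta^2$, $\sum I_n\le9\beta^2$ and $\sum\bar\tau_n\le11D$;*

*(ii) if Step 6 ends the phase, then $\beta\le26\sqrt{\ell\sum v_n^2}$;*

*(iii) the unweighted regret of the phase is at most $48U+2\sum Z_n$.*

*Proof.* **The statistic $Q$.** By (2) and (3), $Q_n\le6\beta^2\eta^2$. The stopping rule gives $\sum Q_n\le\beta^2/(40\ell)+6\beta^2\eta^2$. Lemma 3(c) then gives the first claim of (i).

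**Estimation error.** Let $\Phi=\|\Theta-\hat\Theta\|_V^2$. It starts at most $\beta^2$, and projection cannot increase it. With $V_+$ the updated matrix, Step 6 changes it by
$$\frac{e^2}\tau-\frac{2eY}\tau+\frac{Y^2\|z\|^2_{V_+^{-1}}}{\tau^2}\le-J_n+X_n+Q_n,\qquad X_n=-\frac{2e\zeta}\tau.\tag{4}$$
While $\Phi\le4\beta^2$, we have $e^2\le4\beta^2u^2\le4\beta^2\tau c$. Consequently,
$$|X_n|\le10\beta^2\eta,\qquad\mathbb E_nX_n^2\le16\beta^2\,\mathbb E_nQ_n,\qquad J_n\le8\beta^2\eta.$$
Apply Lemma 3(b), with $b=\beta^2/\ell$, to $X_n$ times the predictable indicator of $\Phi\le4\beta^2$. All its partial sums are at most $2\beta^2$. Since $\sum Q_n\le\beta^2$, induction on (4) gives $\Phi+\sum J_n\le4\beta^2$ throughout the phase. Lemma 3(c), with the same indicator, gives $\sum I_n\le9\beta^2$.

**Exploration.** Put $h_n=u^2/\tau\le2\eta$. If $\tau>D/N$, minimality forces $u_{a^\dagger}^2=\tau c_{a^\dagger}$, so $\mathbb E_nh_n\ge\bar\tau/2$. Hence $\bar\tau\le D/N+2\mathbb E_nh_n$ in every round. The matrix determinant lemma and Lemma 4 give
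$$\sum h_n\le2\sum\log(1+h_n)\le2\Gamma\big(N/(D\beta^2)\big)=2D.$$
By Lemma 3(c), $\sum\mathbb E_nh_n\le5D$. This completes (i).

**Ending a phase.** Lemma 2 and (3) give $\mathbb E_nQ_n\le8\eta I_n+6v_n^2$. If Step 6 ends the phase, Lemma 3(c) gives
$$\frac{\beta^2}{40\ell}<108\eta\beta^2+9\sum v_n^2+12\beta^2\eta^2\ell\le0.011\frac{\beta^2}\ell+9\sum v_n^2 .$$
This implies (ii).

**Regret.** An optimal arm $a^*$ lies in $\mathcal A$, because $G_{a^*}\le e_{a^*}\le2\beta u_{a^*}$. If $\tau\ge\eta$, the round's regret is at most $2B\le\kappa\bar\tau$. Otherwise its conditional mean is
$$e_{a^*}-G_{a^*}+\tfrac12\sum_ap_a(G_a-e_a)\le(\kappa\tau+Z_n)+(\kappa\tau+I_n/\kappa).$$
Here we used $G_a=\kappa(c_a-\tau)$, $|e_a|\le\kappa c_a+e_a^2/(4\kappa c_a)$ and $c_a\ge\tau$. By (i) and (2), the conditional means sum to at most $31U+\sum Z_n$. Lemma 3(c) and $4B\ell\le U$ give (iii). $\square$

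**Lemma 6.** *On the event of Lemma 5, Design 1 gives $\sum Z_n\le9U$. Design 2 gives $\sum Z_n\le CP(P+\ell)U$ outside a further event of probability $3Pe^{-\ell}$.*

*Proof.* Under Design 1, when $\tau<\eta$, inequality (1) gives $e_a^2\le4rc_aI_n$ on $\mathcal A$. Thus $Z_n\le rI_n/\kappa$, and the claim follows.

For Design 2, fix a level $m\le6\beta^2/\kappa^2$. Higher levels are empty by (3).

**A good script exists.** Consider an adapted process that follows the script rules but knows $\Theta$. In each round, as long as some $a\in\mathcal A_m$ has $|z_a^\top(\Theta-\tilde\Theta)|>\alpha_mu_a$, it makes the repair with the sign of this error. Each repair lowers $\tilde\Phi=\|\Theta-\tilde\Theta\|_V^2$ by at least $\alpha_m^2$.

Write $\tilde e=z^\top(\Theta-\tilde\Theta)$. As in (4), a ridge update changes $\tilde\Phi$ by at most
$$\frac{-\tilde e^2-2\tilde e\zeta+c(\tilde e+\zeta)^2}\tau\le-\frac{2\tilde e\zeta}\tau+4Q_n+8\eta J_n .$$
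The last two terms sum to at most $\beta^2$. While $\tilde\Phi\le4\beta^2$, the first obeys the same bounds as $X_n$, so its partial sums are at most $2\beta^2$ with probability $1-e^{-\ell}$. By induction, $\tilde\Phi$ plus $\alpha_m^2$ times the number of repairs never exceeds $4\beta^2$. The realized list of repairs is therefore a script, and that script makes the same nominations as the process.

Call $e_a-\kappa c_a/2$ the *gain* of nominating $a$, and give abstention gain zero. Let $F_{n,m}$ be the gain of the process. After repairs, its errors on $\mathcal A_m$ are at most $\alpha_m\sqrt{\tau c_a}\le\kappa c_a/4$. Each arm's score thus lies between $e_a-\kappa c_a$ and its gain. It follows that $F_{n,m}\ge0$ and $Z_n\le\sum_mF_{n,m}$.

**Estimated gains.** By (1), each $y_a$ with $a\in\mathcal A_m$ lies in the range of $H_m$, and $y_a^\top H_m^+y_a\le8Pr$. Using also $p_a/\tau=\pi_a/c_a$, $c_a\le2m\tau$ and $\pi'_m\le4P\pi$, we get
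$$\mathbb E_n\hat e_a=e_a,\qquad|\hat e_a|\le16mPrM,\qquad\sum_{a\in\mathcal A_m}\pi_m'(a)\hat e_a^2\le64mP^2r\,Q_n\mathbf 1\{\bar a\in\mathcal A_m\}.$$
Since $\kappa\ge P\rho M/\eta$ and $\lambda\kappa\le1$, we have $|\xi_a|\le17\eta\le1/2$.

**Comparison of weights.** Apply Lemma 3(a) to $1-\xi$ along the nominations of the adapted process. Its final log-weight is at least $(\lambda/m)\sum_nF_{n,m}-\ell$. Apply Lemma 3(a) again to the successive ratios of total weight, using $(1-\xi)^{-1}\le1+\xi+2\xi^2$. If $S_m$ is the number of scripts, then
$$\sum_nF_{n,m}\le\frac m\lambda(\log S_m+2\ell)+\sum_n\sum_a\pi'_m(a)\Big[e_a-\frac{\kappa c_a}2+\frac{4\lambda}m\mathbb E_n\hat e_a^2+\frac\lambda m\kappa^2c_a^2\Big],$$
where the inner sum omits abstentions.

We have $\log S_m\le64\beta^2\rho^2/(\kappa^2mr)$ and $\rho^2\ge r$, so the first term is at most $(64+12\ell)U$. Now sum the bracketed terms over rounds and levels, using Lemma 5(i).

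- Since $e_a-\kappa c_a/2\le e_a^2/(2\kappa c_a)$, the gains contribute at most $2P\sum I_n/\kappa\le18PU$.
- The second moments contribute at most $256\lambda P^2r\sum\mathbb E_nQ_n\le16P^2U$.
- Since $\lambda\kappa^2c_a^2/m\le\kappa\tau$, the last terms contribute at most $11PU$. $\square$

### B.3 Proof of Theorem 1

The next result uses only these properties of the features: they span at most $r$ dimensions in each round, $|\phi(a)^\top\Theta|\le B$, $\|\Theta\|_\Omega\le1$, and Lemma 4 holds for a nondecreasing $\Gamma\ge r$.

**Proposition 1.** *With probability at least $1-\delta_j$, for all $N'\le N$ and $s>0$, the unweighted regret of the first $N'$ rounds is at most $CU^*$ under Design 1 and $CP(P+\ell)U^*$ under Design 2, where*
$$U^*=26\sqrt{\rho\ell\,\Gamma(s)\Lambda}+\kappa_0\Gamma(s)+\sqrt{\rho N/s},\qquad\Lambda=\sum_{n\le N'}v_n^2.$$

*Proof.* Apply Lemmas 5 and 6 to the first $P$ phases. With Lemma 1, the total failure probability is at most $9P^2e^{-\ell}+\delta_j/2=\delta_j$. Phase $P$ has $\beta\ge N\kappa_0$, while $v_n\le M$. By Lemma 5(ii), no further phase begins.

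Let $U'$ be the least point of $\{\kappa_0,2\kappa_0,\dots\}$ exceeding $U^*$, so $U'\le2U^*$. At this budget, $D\le\Gamma(s)$, $\kappa\ge\kappa_0$ and $\beta>26\sqrt{\ell\Lambda}$. Hence the first budget is at most $U'$, and a phase with budget $U'$ cannot end by round $N'$. The budgets used by then sum to at most $4U^*$. Lemmas 5(iii) and 6 finish the proof. $\square$

Since $\sum_j\delta_j=\delta$, Proposition 1 holds in all epochs with probability at least $1-\delta$. Take $N'$ to be the epoch's last decision in a stage at most $K$. Every decision has weight at most $1/T$ in $\mathrm{Regret}_K$. Also $\Lambda\le2T\mathcal V_j$, $N\le2T^2$, $\ell\le C\ell_K$ and $M\le CM_K$. This proves (c).

For $s=1/(dB^2)$, we have $\Gamma_j(s)\le CTd(j+1)$, and so
$$U^*/T\le C\Big(\sqrt{\rho\ell d(j+1)\mathcal V_j}+\kappa_0d(j+1)\Big).$$
Summing over $j\le\log_2K$ gives (a). Under Design 2, $\rho=\tilde O(\sqrt r)$ in every epoch, and $\sum_j\sqrt{\mathcal V_j}\le\sqrt{(1+\log_2K)\mathcal V}$. This gives (b). $\square$

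## C Lower Bound

Notation in this appendix is local. For each epoch in the sum with $v=\bar v_j>0$, put $T=2^j$ and use the $T/2$ users $T/2<i\le T$. Each is present in all $T$ stages of the epoch, with weight at least $1/(2T)$. All unused decisions have zero features and zero rewards.

There are no time effects, and the last coordinate of each user's parameter is $B/2$. Among the other coordinates, form $G=\lfloor(d-1)/w\rfloor$ groups of size $w$, so that $d/4\le Gw\le d$. Leftover coordinates are zero. Users are generated independently.

In each part we find a random variable $Z\le\mathrm{Regret}_K$ with $0\le Z\le Z_{\max}$ and $\mathbb EZ\ge Z_{\max}/8$, where the constant $Z_{\max}$ has the claimed order. Then $\mathbb P(Z\ge Z_{\max}/16)\ge1/15$. By averaging, some fixed instance satisfies the same inequality.

### C.1 Proof of Theorem 2(a)

**Construction.** Set
$$w=\min\{d-1,\lfloor\log_2(q+1)\rfloor\},\quad L=\lceil j/12\rceil,\quad m=\Big\lfloor\frac T{GL}\Big\rfloor,\quad\varepsilon=\frac v{14\sqrt m}.$$
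Identify arms with subsets of $\{1,\dots,w\}$, treating the control and any surplus arms as empty. Coordinate $c$ of a group is $(B/\sqrt d)\sum_{l=1}^L4^{-l}b_{c,l}$, with independent uniform signs $b_{c,l}$.

Each group is used for $L$ successive blocks of $m$ stages. In block $l$, with $\mathbf e$ denoting coordinate vectors,
$$x(a)=\frac{\varepsilon4^l}B\sum_{c\in a}\Big(\sqrt d\,\mathbf e_c-2\sum_{l'<l}4^{-l'}b_{c,l'}\,\mathbf e_d\Big).$$
Including $c$ changes the mean reward by $\varepsilon\sum_{l'\ge l}4^{l-l'}b_{c,l'}$. This has sign $b_{c,l}$ and magnitude in $[2\varepsilon/3,4\varepsilon/3]$. Add independent perturbations with density $p(y)=(2/v)\cos^2(\pi y/v)$ on $|y|\le v/2$. They may be counted either as noise or as baseline.

**Validity.** From $m\ge Tw/(2dL)$, $4^L\sqrt L\le4T^{1/4}$ and $d\le T^{1/4}$, we get $2\varepsilon4^L\sqrt{wd}\le v$. Hence $\|x(a)\|\le1$, and all differential rewards have magnitude at most $v/6$. The parameter has norm below $B$. The assumptions and the profile therefore hold with $f\equiv0$.

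**Regret.** Since $\int((\sqrt p)')^2=\pi^2/v^2$, a shift by $\Delta$ leaves Hellinger affinity at least $1-5\Delta^2/v^2$. Fix all signs but $b_{c,l}$. Through block $l$, flipping this sign changes no context. It shifts this user's rewards in block $l'\le l$ of this group by at most $2\varepsilon4^{l'-l}$.

Multiplying these uniform one-step bounds shows that the two laws of the history have affinity at least
$$1-\tfrac{64}{3}m\varepsilon^2/v^2\ge7/8.$$
Their total variation distance is at most $1/2$. Each decision in block $l$ is therefore wrong about including $c$ with probability at least $1/4$. Its expected regret is at least $w\varepsilon/6$, and its regret never exceeds $4w\varepsilon/3$.

Take $Z=\mathrm{Regret}_K$, and let $Z_{\max}$ be the weighted sum of these maxima. Each user has $mGL\ge T/2$ active decisions. The epoch thus contributes at least $Tw\varepsilon/6\ge v\sqrt{wdTL}/168$ to $Z_{\max}$. $\square$

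### C.2 Proof of Theorem 2(b)

We adapt the construction of [3] so that the posterior stays isotropic. Let $w=\min(q,d-1)$. If $w$ is below an absolute constant, part (a) suffices. Otherwise set
$$m=\lceil6\sqrt w\rceil,\qquad\nu=\lfloor T/(Gmw)\rfloor\ge1,\qquad s^2=v^2/(m\nu).$$
Each group has a parameter $\vartheta\sim N(0,s^2I_w)$ and is used for $m$ blocks of $\nu\lfloor w/8\rfloor$ stages. This uses between $T/32$ and $T$ stages per user. We first ignore the boundedness constraints.

**One block.** Suppose that, given the auxiliary variables of earlier blocks, $\vartheta\sim N(h,\varsigma^2I)$. Write $\vartheta-h=\xi+\xi'$ with independent centered Gaussians of covariances $\varsigma^2I/m$ and $(1-1/m)\varsigma^2I$. The environment does this by sampling $\xi$ conditionally on $\vartheta$.

Draw $J$ uniformly from $\{1,\dots,w\}$, and a uniformly random orthonormal basis subject to $\psi_J=\xi/\|\xi\|$. Arm $a\in\{1,\dots,w\}$ has feature $\psi_a/2$ in this group and $-h^\top\psi_a/B$ in the last coordinate. Other arms have feature zero. For each $a$, generate a table of $\nu$ values $\psi_a^\top(\vartheta-h)+N(0,v^2)$ with independent noises. Successive pulls of $a$ return half of successive entries. Once its entries are exhausted, the arm's feature is zero for the rest of the block.

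Conditioning on $\xi$, $J$, the basis and all tables leaves an isotropic Gaussian posterior, with precision $\varsigma^{-2}/(1-1/m)+s^{-2}/m$. Hence $s^2/6\le\varsigma^2\le s^2$ at the start of every block. These auxiliary variables do not depend on the actions, so they are independent across users.

**Regret in a block.** For large $w$, we have $\sqrt{w/m}\asymp w^{1/4}\gg\sqrt{\log w}$. Gaussian tail bounds then give, with probability at least $7/8$,
$$\frac{\varsigma^2w}{2m}\le\|\xi\|^2\le\frac{2\varsigma^2w}m,\qquad\max_a|\psi_a^\top\xi'|\le\frac{\|\xi\|}4.\tag{5}$$
Condition on earlier blocks, other users' auxiliary variables, the learner's random seed, the basis, and a value of $\|\xi\|$ in this range. Then $J$ is uniform, and the actions are functions of the tables. The tables differ from a fixed Gaussian law only by a shift of $\|\xi\|$ in table $J$. The Kullback–Leibler divergence from that law is at most $\nu\|\xi\|^2/(2v^2)\le1/36$, so the total variation distance is at most $1/8$.

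At any decision, at most $w/4$ arms are exhausted or currently played. So $J$ is among them with probability at most $1/4+1/8$. When it is not, and (5) holds, the regret is at least
$$\|\xi\|/4\ge\Delta:=C^{-1}v\,w^{1/4}\sqrt{d/T}.$$
This happens with probability at least $\frac78\cdot\frac58-\frac18\ge\frac14$.

**Boundedness.** A user's posterior means, concatenated over groups, form a martingale ending at the concatenated parameter. The latter has expected squared norm $Gws^2\le2v^2/d^2$. By Doob's inequality, all of them have norm at most $v/2$ except with probability $8/d^2\le1/8$.

If the Gaussian parameter violates this bound, replace it by zero and give the user zero features. If a posterior mean violates it, use zero features from then on. Assumption 2 now holds. Differential rewards have magnitude at most $v/2$ and the noise variance is at most $v^2/4$, so the profile holds too.

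The argument for one user required only independence from the others. Each of the scheduled decisions therefore still has regret at least $\Delta$ with probability at least $1/8$. Let $Z$ be the weighted sum of $\Delta\,\mathbf 1\{\text{regret}\ge\Delta\}$ over these decisions. The epoch contributes at least $T\Delta/128$ to $Z_{\max}$, which has order $v\,r^{1/4}\sqrt{dT}$. $\square$
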